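# From Identifiable to Estimable: The Trade-off Between Monitors and Probes in Network Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is identifiable if exact path metrics determine its link metrics. We determine how many noisy probes such a network can need, and how quickly additional monitors reduce this number. We consider loss and Gaussian jitter tomography with independent probes and bounded path metrics. Monitors may be added at any nodes, and any piece of a candidate path between two monitors can be probed. In every identifiable network with $d$ links, adding $\delta d$ monitors allows each link to be estimated to a fixed accuracy with an expected $(1/\delta)^{(1+o(1))/\delta}$ probes per link as $\delta\to0$. This bound is independent of the size, topology and path lengths of the network. For a small fixed error, the exponent is optimal in the worst case, including its leading constant, even against adaptive probing and biased estimators. Under unique shortest-path routing between all pairs of monitors, the exponent is optimal up to a constant factor. In particular, an identifiable shortest-path network without added monitors can need $d^{\Omega(d)}$ probes.

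## I. Problem Formulation

### A. Network Model

A network consists of a simple undirected graph $G=(V,L)$ with $d=|L|$ links, a set of monitor nodes, and a set $P$ of simple candidate paths between monitors. We identify a path with its incidence vector in $\{0,1\}^L$. These vectors are the rows of the measurement matrix $A$. The network is *identifiable* if $A$ has rank $d$.

Before probing, the operator may turn further nodes into monitors. We consider two routing models.

1) *Arbitrary paths:* The set $P$ is arbitrary. A subpath of a candidate path can be probed whenever both of its ends are monitors, old or new.

2) *Shortest-path routing:* The links have known positive routing weights under which shortest paths are unique. The set $P$ contains the shortest path between every pair of monitors. Once monitors are added, the shortest path between any two monitors can be probed. This includes all the subpaths allowed in the first model.

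### B. Loss and Jitter Tomography

We use the observation models of He et al. [1], [2]. Each link has an unknown parameter $\theta_l$ and an additive metric $z_l$. Write $z(p)=\sum_{l\in p}z_l$.

1) *Loss:* Here $\theta_l$ is a success rate and $z_l=-\ln\theta_l$. A probe on $p$ is delivered with probability $e^{-z(p)}$.

2) *Jitter:* Here $\theta_l=z_l$ is a variance. A probe on $p$ returns a sample of $N(0,z(p))$.

Probes are independent. To fix the noise level, we call $\theta$ *admissible* if

$$z_l>0\ \text{ for all } l\in L,\qquad z(p)\le 1\ \text{ for all } p\in P. \tag{1}$$

### C. Main Problem: Monitors versus Probes

A *scheme* first adds at most $\delta d$ monitors. It then sends probes, possibly choosing paths and stopping adaptively, and returns an estimate $\hat\theta$. It is *accurate* if $\mathbb E(\hat\theta_l-\theta_l)^2\le\varepsilon^2$ for every link and every admissible $\theta$. Its *cost* is the supremum over admissible $\theta$ of the expected number of probes, divided by $d$.

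Consider the least cost of an accurate scheme. Let $C(\delta,h)$ be its supremum over identifiable networks with arbitrary paths of at most $h$ links, where $h=\infty$ is allowed. Let $C_{\rm sp}(\delta)$ be its supremum over identifiable networks with shortest-path routing. Both suprema range over networks of all sizes, so even their finiteness needs proof.

**Theorem 1.** *Fix $0<\varepsilon\le 1/200$. For both loss and jitter tomography under (1):*

*(a) As $\min\{h,1/\delta\}\to\infty$,*

$$\ln C(\delta,h)=(1+o(1))\,\frac{\ln\min\{h,1/\delta\}}{\delta}.$$

*(b) There is an absolute constant $c>0$ such that, as $\delta\to0$,*

$$c\,\frac{\ln(1/\delta)}{\delta}\ \le\ \ln C_{\rm sp}(\delta)\ \le\ (1+o(1))\,\frac{\ln(1/\delta)}{\delta}.$$

*The upper bounds use monitors and paths that are computed in polynomial time without knowledge of $\theta$. For each small $\delta$, the lower bounds hold on arbitrarily large connected networks.*

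**Corollary 2.** *In the same setting, consider the worst case over identifiable networks with at most $d$ links.*

*(a) Without added monitors, the number of probes needed is $d^{(1+o(1))d}$ for arbitrary paths and $d^{\Theta(d)}$ for shortest-path routing.*

*(b) For each fixed $a>0$, the number of added monitors needed to reach cost $d^{\,a}$ is $\Theta(d\ln\ln d/\ln d)$ in both routing models.*

Section III proves the upper bounds. Sections IV and V prove the lower bounds, and Section VI returns to probe allocation.

### D. Example

Consider a tree in which links $a_t,b_t,c_t$ meet at a node and $a_{t+1}$ continues from the far end of $c_t$, for $t=1,\dots,T$. Suppose that we can measure only the sums

$$a_1,\qquad a_t+b_t,\qquad a_t+c_t,\qquad b_t+c_t+a_{t+1}.$$

They determine every link. Now add $2^{t-1}\eta$ to each $a_t$ and subtract it from $b_t$ and $c_t$. The last link changes by $2^T\eta$, while only the first sum changes, and only by $\eta$. Direct measurements at intervals of $1/\delta$ reduce this amplification to $2^{O(1/\delta)}$. Theorem 1 shows that every network admits a comparable repair, and that an extra factor $\ln(1/\delta)$ in the exponent is unavoidable in general.

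## II. Preliminary

### A. Identifiability, Fisher Information and Conditioning

He et al. [1], [2] relate identifiability to invertibility of the Fisher information matrix. They derive the D-optimal and A-optimal probe allocations when $|P|=|L|$. Ma et al. [3] and Gopalan and Ramasubramanian [4] characterize the monitors needed for identifiability under controllable routing. Wang et al. [5], and Fontaine et al. [6] for linear regression, bound the regret of adaptive probing against the best allocation. These results leave open how large the error of that best allocation can be. We know of no earlier bound of the form in Theorem 1.

Alon and Vũ [7] constructed $d\times d$ zero-one matrices whose inverses have entries of size $d^{(1/2+o(1))d}$. The rows of such a matrix need not be paths in a graph with $O(d)$ links, and shortest paths are more restricted still. For example, Bodwin et al. [8] prove that unique shortest paths have polynomially smaller hereditary discrepancy than arbitrary paths. Theorem 1(b) shows that, for conditioning, this restriction saves at most a constant factor in the exponent. The exponential lower bounds of Bernstein, Bodwin and Wein [9] concern a different quantity, the routing weights needed to induce a path system.

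### B. Unbiased Path Estimates

For loss we use inverse binomial sampling, a classical source of unbiased estimators [10].

**Lemma 3.** *If $z(p)\le1$, there is a* trial *on $p$ that uses at most $e$ probes in expectation and returns an unbiased estimate of $z(p)$ with variance at most $2$.*

*Proof.* Put $w=z(p)$. For jitter, square one sample. The result has mean $w$ and variance $2w^2$.

For loss, probe until the first delivery. If $F$ probes were lost, return $H_F=\sum_{j=1}^F1/j$. The expected number of probes is $e^w$. With $\beta=1-e^{-w}$ we have $\Pr(F\ge j)=\beta^j$, so

$$\mathbb E H_F=\sum_{j\ge1}\frac{\beta^j}{j}=w,\qquad \mathbb E H_F^2=\sum_{j\ge1}\beta^j\Big(\frac{2H_{j-1}}{j}+\frac1{j^2}\Big)=w^2+\sum_{j\ge1}\frac{\beta^j}{j^2}.$$

The variance is at most $\pi^2/6$. ∎

## III. Measurement Design with Added Monitors

A *basis* is a set of $d$ linearly independent paths that can be probed. We add monitors first to shorten a basis and then to improve its conditioning.

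### A. Shortening the Paths

**Lemma 4.** *Let $H\ge6$. In any identifiable network, adding at most $35\,d\ln H/H$ monitors yields a basis whose paths have at most $H$ links.*

*Proof.* Put $h_j=(4/3)^jH$. Suppose that the paths of the current basis have at most $h_j$ links, where $j\ge1$. On each path longer than $h_{j-1}$, call a node *central* if its position along the path lies in $[h_j/4,3h_j/4]$. Each such path has at least $h_j/2-1\ge h_j/3$ central nodes.

At most $2d$ nodes are incident to links. Select each independently with probability $3\ln h_j/h_j$. A long path has no selected central node with probability at most $1/h_j$. Whenever this happens, select one of its central nodes. The expected number of selected nodes is at most $7d\ln h_j/h_j$. Fix an outcome within this bound, which the method of conditional expectations finds in polynomial time.

Make the selected nodes monitors, and cut each long path at a selected central node. The pieces have at most $h_{j-1}$ links. Together with the uncut paths they span $\mathbb R^L$, so we can extract a new basis of only $d$ paths. Repeating down to $j=1$ uses at most

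$$\frac{7d}{H}\sum_{j\ge1}\Big(\frac34\Big)^j\Big(\ln H+j\ln\frac43\Big)\le \frac{35\,d\ln H}{H}$$

monitors. ∎

### B. Improving the Conditioning

The determinant formula in [1, Lemma 9] involves squared minors of $A$. A nonzero minor is an integer, so its square is at least one. Lück [11] used this kind of integrality to bound the number of small eigenvalues of an integer matrix. We combine it with Wynn's greedy rule for D-optimal design [12].

**Lemma 5.** *Suppose that a basis has paths of at most $h$ links, and let $0\le k<d$. Adding at most $k$ monitors yields $d+k$ paths that can be probed, with repetition allowed, whose matrix $\tilde A$ satisfies*

$$\big[(\tilde A^T\tilde A)^{-1}\big]_{ll}\le4\,(2h)^{d/(k+1)}\quad\text{for every } l\in L.$$

*Proof.* Orient each basis path, and let $\mathcal Q$ be the set of all their nonempty prefixes. Let $A_0$ be the matrix of the basis and put $W_0=A_0^TA_0$. For $t=0,\dots,k$, choose $a_t\in\mathcal Q$ to maximize $a^TW_t^{-1}a$. Call the maximum $\kappa_t$, and put $W_{t+1}=W_t+a_ta_t^T$.

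The numbers $\kappa_t$ are nonincreasing, and $\det W_0\ge1$. Therefore

$$(1+\kappa_k)^{k+1}\le\det W_0\prod_{t=0}^{k}(1+\kappa_t)=\det W_{k+1}\le\Big(\frac{\operatorname{Tr}W_{k+1}}{d}\Big)^d\le(2h)^d .$$

Append $a_0,\dots,a_{k-1}$ to the basis, so that $\tilde A^T\tilde A=W_k$. Each of these prefixes needs at most one new monitor, at its far end. Every link is a prefix or a difference of two prefixes. The triangle inequality for the norm defined by $W_k^{-1}$ gives $[W_k^{-1}]_{ll}\le4\kappa_k$. ∎

### C. The Resulting Design

**Theorem 6.** *Let $\delta\in(0,1)$ and $\varepsilon\in(0,1]$. In either routing model, every identifiable network with paths of at most $h$ links has an accurate scheme of cost at most $50\,\varepsilon^{-2}(2h)^{1/\delta}$. As $\delta\to0$, every identifiable network, whatever its path lengths, has an accurate scheme of cost at most*

$$\varepsilon^{-2}\exp\Big(\frac{\ln(1/\delta)+O(\ln\ln(1/\delta))}{\delta}\Big).$$

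*Proof.* Apply Lemma 5 with $k=\lfloor\delta d\rfloor$. The resulting paths are subpaths of candidate paths, so Lemma 3 applies to them. Run $n=\lceil8\varepsilon^{-2}(2h)^{1/\delta}\rceil$ trials on each, and fit $\hat z$ to the trial averages by ordinary least squares. Then $\hat z_l$ is unbiased, with variance at most $(2/n)\cdot4(2h)^{1/\delta}\le\varepsilon^2$. For loss, return $\hat\theta_l=\exp(-\max\{\hat z_l,0\})$, whose error is at most that of $\hat z_l$. The cost is at most $2en$, which gives the first bound.

For the second bound, first apply Lemma 4 with $H=\delta^{-1}\ln^2(1/\delta)$. This leaves a budget of $\delta'd$ monitors, where $\delta'=\delta(1-O(1/\ln(1/\delta)))$. Then use the preceding argument with $H$ and $\delta'$ in place of $h$ and $\delta$. ∎

The two bounds together give the upper bounds in Theorem 1.

## IV. Lower Bound for Arbitrary Paths

### A. From Hidden Directions to Probe Counts

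An *$(m,\gamma)$-block* is a connected identifiable network with $m$ links, together with a vector $\zeta$ on its links. We require that $\zeta_{l^*}=1$ for some link $l^*$, and that

$$|\zeta(p)|\le\gamma,\qquad\sum_{l\in p}|\zeta_l|\le5 \tag{2}$$

for every path $p$ that can be probed without added monitors.

To form a *chain* of $K$ copies of a block, choose one monitor in each copy as its gateway. Join consecutive gateways by bridge links, each of which is a candidate path. The chain is connected and identifiable.

**Lemma 7.** *Let $\gamma\le1$, $m+2\le1/\delta$ and $\varepsilon\le1/200$. In either routing model and for every $K\ge1$, each accurate scheme for a chain of $K$ copies of an $(m,\gamma)$-block has cost greater than $\delta^4/\gamma^2$.*

*Proof.* Suppose that the cost is $C\le\delta^4/\gamma^2$. Put $\kappa=1/(6m)$, and let $\zeta^+$ and $\zeta^-$ be the positive and negative parts of $\zeta$. Let $z^0$ equal $\kappa+\zeta^-/30$ on every copy and $1/(3K)$ on every bridge. Define $z^j$ by changing copy $j$ to $\kappa+\zeta^+/30$. A candidate path uses links of at most two copies, each contributing at most $1/3$ to its metric. All these vectors are therefore admissible.

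At least $K-\delta K(m+1)\ge\delta K$ copies receive no new monitor. Every probe uses links of at most two copies. Hence, under $z^0$, some copy $j$ without a new monitor is used by at most

$$\frac{2CK(m+1)}{\delta K}\le\frac{2C}{\delta^2}$$

probes in expectation.

The part of such a probe inside copy $j$ joins two original monitors and satisfies (2). Its path metrics $w$ and $w'$ under $z^0$ and $z^j$ thus satisfy $w,w'\ge\kappa$ and $\Delta=|w-w'|\le\gamma/30$. For jitter, the Kullback–Leibler divergence of one outcome is at most $\Delta^2/(2ww')$. For loss, it is at most the $\chi^2$ divergence $(e^{w'-w}-1)^2/(e^{w'}-1)$. Both are at most $4\Delta^2/\kappa^2\le0.16\,\gamma^2/\delta^2$. All other probes have the same law under $z^0$ and $z^j$.

By the chain rule, the divergence between the two laws of the whole experiment is at most $0.32\,C\gamma^2/\delta^4<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two values of $\theta_{l^*}$ in copy $j$ differ by at least $e^{-1/3}/30>1/42$. Le Cam's two-point bound now gives a mean squared error of at least $(1/42)^2/8>\varepsilon^2$ under one of the two vectors. ∎

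### B. A Block with the Optimal Exponent

The idea is to multiply many variables by the same large integer at once, using about two links per variable. Each product is then fed into the next multiplication.

**Lemma 8.** *Let $q\ge4$ be a power of $4$, let $t,\sigma\ge1$ be integers, and put $\nu=q^t$. For arbitrary paths, there is an $(m,\gamma)$-block with $|P|=m$, with paths of at most $16\nu$ links, and with*

$$m=2\sigma q\nu\,\big(1+O(q^{-1/2})\big),\qquad\gamma=\nu^{-\sigma(q-1)\nu}.$$

*Proof.* *1) The linear system.* Let $\Omega=\mathbb F_q^t\times\mathbb F_q$. Define a symmetric real matrix $B$ on $\Omega$ by

$$B_{(i,j),(i',j')}=\mathbb 1\{j+j'=i\cdot i'\}.$$

Each row has exactly one nonzero entry for each $i'$. The entry of $B^2$ at $((i,j),(i'',j''))$ counts the solutions $i'$ of $(i-i'')\cdot i'=j-j''$. It equals $\nu/q$ if $i\ne i''$, and $\nu\,\mathbb 1\{j=j''\}$ otherwise. Hence

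$$(B^2x)_{i,j}-(B^2x)_{i,0}=\nu\,(x_{i,j}-x_{i,0}). \tag{3}$$

List the $D=(q-1)\nu$ points $(i,j)$ with $j\ne0$ as $e_1,\dots,e_D$, keeping points with equal $i$ together. For each stage $s=1,\dots,\sigma$, take variables $x^s_\omega,u^s_\omega$ for $\omega\in\Omega$ and $r^s_i$ for $i\in\mathbb F_q^t$. Take one final variable $x^{\sigma+1}_{e_1}$, and let $x^s_{e_{D+1}}$ stand for $x^{s+1}_{e_1}$. For every stage, consider the sums

$$x^s_{i,0},\qquad (Bx^s)_\omega+u^s_\omega,\qquad (Bu^s)_{i,0}+r^s_i,\qquad (Bu^s)_{e_k}+r^s_i+x^s_{e_{k+1}}, \tag{4}$$

where in the last sum $i$ is the first coordinate of $e_k$. By (3), all these sums vanish if and only if

$$x^s_{i,0}=0,\qquad u^s=-Bx^s,\qquad r^s_i=(B^2x^s)_{i,0},\qquad x^s_{e_{k+1}}=\nu x^s_{e_k}.$$

The solutions form a line. Let $\zeta$ be the solution whose final variable is $1$. It has $x^1_{e_1}=\gamma$. The sums (4), together with the one-term sum $x^1_{e_1}$, therefore form an invertible system, which is square.

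At $\zeta$ we have $\sum_\omega|x^s_\omega|\le2/\nu$. It follows that $|u^s_\omega|\le2/\nu$ and $|r^s_i|\le2$. The absolute values of the terms in any sum thus add up to at most $5$.

*2) The graph.* Divide the variables into $3\sigma\nu+1$ groups: the sets $\{x^s_{i,j}\}_j$, the sets $\{u^s_{i,j}\}_j$, and the remaining variables as singletons. Every sum has at most one term from each group. Write the terms in the order shown in (4), with one fixed order of the groups inside $Bx^s$ and $Bu^s$. Then only $O(\sigma\nu)$ ordered pairs of groups ever occur consecutively.

For each group, create an entry node adjacent to $\sqrt q$ tail nodes and an exit node adjacent to $\sqrt q$ head nodes. Represent each variable of the group by its own tail–head link. For each consecutive pair of groups, join the exit of the first to the entry of the second.

Each sum now corresponds to a simple path with fewer than $4(\nu+2)$ links. Take these paths. Also take each *auxiliary* link, meaning a link that represents no variable, as a one-link path. There are $O(\sigma\nu\sqrt q)$ nodes and auxiliary links.

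*3) The monitors.* Attach three leaves to every node, and make the leaves the only monitors. Extend each path above to a leaf at both ends. At each node, add the three two-link paths between its leaves.

The two-link paths determine the leaf links. The other paths then determine the auxiliary links, and finally the variables. No path has a monitor in its interior, so no further subpath can be probed. Extending $\zeta$ by zero gives (2). ∎

*Proof of the lower bound in Theorem 1(a).* Put $\lambda=\min\{h,1/\delta\}$ and fix $t$. Let $q$ be the largest power of $4$ with $q^{t+2}\le\lambda$. As $\lambda\to\infty$, we have $q\to\infty$, $16\nu\le h$ and $q\nu=o(1/\delta)$. Choose the largest $\sigma$ with $m+2\le1/\delta$. Then $2\sigma(q-1)\nu=(1-o(1))/\delta$, and Lemma 7 gives

$$\ln C(\delta,h)\ge2\sigma(q-1)\nu\ln\nu-4\ln\frac1\delta=\Big(\frac{t}{t+2}-o(1)\Big)\frac{\ln\lambda}{\delta}.$$

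Since $t$ is arbitrary, the bound follows. ∎

## V. Lower Bound for Shortest-Path Routing

The paths in Lemma 8 meet, separate and meet again, which unique shortest paths cannot do. We therefore give up the identity (3). We start from shortest paths whose matrix merely has a large minor. An arithmetic argument converts that minor into a single hidden direction, at a cost linear in the size of the matrix.

### A. Shortest Paths with a Large Minor

The following graph uses alternating coordinates, as in the constructions of Hesse [13] and Abboud and Bodwin [14]. The trace computation is of the kind used in [8].

**Lemma 9.** *Let $k$ be a large power of $2$, and put $b=2k^6$. There is a weighted graph with $b$ links in which every link is the unique shortest path between its ends. It contains $b/2$ unique shortest paths of $2k$ links, called* lines*, whose incidence matrix $B$ has a minor of absolute value $\exp(\Omega(b\ln b))$.*

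*Proof.* The nodes are $(i,\alpha,\beta)$ with $0\le i\le2k$ and $\alpha,\beta\in\mathbb Z_{k^2}$. For $i<2k$ and each step $u\in\{0,\dots,k-1\}$, join $(i,\alpha,\beta)$ to $(i+1,\alpha+u,\beta)$ if $i$ is even, and to $(i+1,\alpha,\beta+u)$ if $i$ is odd. Give this link weight $k^3+u^2<2k^3$. Each link is then a unique shortest path.

A line runs from layer $0$ to layer $2k$, using one step $u$ at all even layers and one step $v$ at all odd layers. There are $k^6$ lines. Each has weight less than $(2k+2)k^3$, so a shortest path between its ends advances one layer per link. The steps of that path at even layers sum to $ku$ modulo $k^2$, and hence exactly to $ku$. By strict convexity they all equal $u$. The same holds at odd layers, so the line is the unique shortest path.

Each link lies on $k$ lines. If two lines share two links, they share the stretch between them, and so they have the same steps and coincide. Hence $BB^T$ has diagonal entries $2k$, and its other nonzero entries are $2k(k-1)$ ones per row. Its eigenvalues have mean $2k$ and mean square at most $6k^2$. By the Paley–Zygmund inequality, at least one sixth of them are at least $k$. Thus $\det(I+BB^T)\ge k^{k^6/6}$. By the Cauchy–Binet formula, this determinant is a sum of at most $2^{3k^6}$ squared minors of $B$. ∎

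### B. Concentrating the Minor in One Direction

A *program* starts with a variable $x_l$ for each link and a variable $y_p=(Bx)_p$ for each line. It continues with *operations* of two kinds:

- An *addition* introduces a variable equal to $\pm f\pm f'$. The operands $f,f'$ are existing variables and may coincide.
- A *constraint* sets an existing variable to zero.

A combination of variables with integer coefficients of total absolute value $s$ takes $O(s+1)$ additions.

Let $X$ be the real solution space of the current program. Each variable is a linear functional on $X$. A *frame* is a list $F$ of variables that spans the dual of $X$. All equations are rational, so $F$ generates a lattice $\Lambda=\langle F\rangle$. The *height* of $F$ is

$$H=\max_J\,[\Lambda:\langle J\rangle],$$

where $J$ ranges over the bases of the dual of $X$ contained in $F$. For the initial frame $(x,y)$, the height is the largest absolute value of a minor of $B$.

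For nonzero $a\in\Lambda$, let $g(a)$ be the largest integer $g$ with $a\in g\Lambda$, and put $g(0)=0$. Write $\Lambda/a$ for the lattice $\Lambda/(\Lambda\cap\mathbb Ra)$. We use three facts, where $J$ is a basis attaining the height.

(F1) By Cramer's rule, every member of $F$ has coordinates in $[-1,1]$ in the basis $J$.

(F2) If $a\in\Lambda$ has coordinate $c\ne0$ on $u\in J$, then the image of $J\setminus\{u\}$ generates a sublattice of index $|c|H/g(a)$ in $\Lambda/a$. This index is the absolute determinant obtained by replacing $u$ with $a/g(a)$.

(F3) Suppose that some vectors span a space of dimension $\rho$ over $\mathbb F_p$. Keep each independently with probability $\pi\le1/2$. The kept vectors sum to zero with probability at most $(1-\pi)^\rho$. To see this, condition on the choices for all but $\rho$ independent vectors, as in Odlyzko's argument [15].

Constraints lower the dimension, but they can destroy the height. The next lemma chooses inexpensive constraints that preserve most of it.

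**Lemma 10.** *Let $T\ge2$ be an integer and let $n\ge4T$ be even. Suppose that $\dim X=n$ and that a frame has at most $nT^2$ variables and height $H$. Then $O(nT^3)$ operations produce a solution space of dimension $n/2$, with a frame of at most $3nT$ variables whose height $H'$ satisfies*

$$\ln H'\ge(1-3/T)\ln H-O(nT^2).$$

*Proof.* *1) Removing one dimension.* Let the current dimension be $r$, with $n/2<r\le n$. In this step, $H$, $J$ and $\Lambda$ refer to the given frame $F$ on the current solution space. We look for a constraint $tu+v=0$ with $g(tu+v)$ small.

Let $v$ be the sum of a random sublist of $F$ that keeps each member with probability $T/r$. The expected number of terms is at most $2T^3$. By (F3), $\Pr(v\in p\Lambda)\le e^{-T}$ for every prime $p$. In particular, $\Pr(v=0)\le e^{-T}$. Since $\prod_{u\in J}g(u)$ divides $H$, summing over the prime factors of each $g(u)$ gives

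$$\mathbb E\sum_{u\in J}\ln\gcd(g(u),g(v))\le e^{-T}\ln H.$$

We have $e^{-T}+2/3<1$ and $3e^{-T}\le1/T$. By Markov's inequality, we can therefore fix $v\ne0$ with at most $6T^3$ terms such that

$$\sum_{u\in J}\ln\gcd(g(u),g(v))\le\frac{\ln H}{T}. \tag{5}$$

Choose $u_0\in J$ on which $v$ has a nonzero coordinate. For $u\in J\setminus\{u_0\}$, let $G_u$ be the largest integer dividing the image of $u$ in $\Lambda/v$. Facts (F1) and (F2) give $\prod_uG_u\le6T^3H$. Combine this with (5), and average over the $r-1\ge n/2$ choices of $u$. We obtain one $u$ for which $g_0=\gcd(g(u),g(v))$ satisfies

$$\ln g_0+\frac{\ln G_u}{T}\le\frac{4}{nT}\ln(6T^3H). \tag{6}$$

Write $u=g_0u'$ and $v=g_0v'$, so that $g(u')$ and $g(v')$ are coprime. For a positive integer $t$, put

$$D_t=g(tu'+v'),\qquad E_t=\gcd(D_t,G_u).$$

Passing to $\Lambda/v$ shows that $D_t$ divides $tG_u$, so $D_t\le tE_t$. A common divisor of $D_t$ and $D_{t'}$ divides both $(t-t')u'$ and $(t-t')v'$. It therefore divides $t-t'$.

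Choose $T$ values of $t$ in $\{1,\dots,T+1\}$ for which the coordinate of $tu+v$ on $u$ has absolute value at least $1/2$. This is possible because at most one integer fails. Over these values,

$$\prod_tE_t\le\operatorname{lcm}_t(E_t)\prod_{t<t'}\gcd(E_t,E_{t'})\le G_u\,T^{T^2/2},$$

where the first inequality holds prime by prime. For one of these values, $a=tu+v$ thus satisfies

$$g(a)\le g_0\,(T+1)\,G_u^{1/T}\,T^{T/2}.$$

Compute $a$ with $O(T^3)$ additions and impose $a=0$. The frame $F$ now generates $\Lambda/a$. By (F2), its height is at least $H/(2g(a))$. By (6), the logarithm of this height is at least

$$\Big(1-\frac4{nT}\Big)\ln H-O(T^2).$$

Perform this step $n/2$ times. The dimension becomes $n/2$. In terms of the original height $H$, the new height $H_1$ satisfies $\ln H_1\ge(1-2/T)\ln H-O(nT^2)$.

*2) Shortening the frame.* Let $J$ attain $H_1$. The group $\Lambda/\langle J\rangle$ has order $H_1$. Let $Q$ be any quotient of it. For a prime $p$ and $j\ge1$, let $\rho_{p,j}\le n/2$ be the dimension of $p^{j-1}Q/p^jQ$ over $\mathbb F_p$. Then $\ln|Q|=\sum_{p,j}\rho_{p,j}\ln p$.

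Let $v$ be a random sum that keeps each member of $F$ with probability $1/n$. If $p^{j-1}v$ is nonzero in $p^{j-1}Q/p^jQ$, then $p^j$ divides the order of $v$ in $Q$. By (F3), this has probability at least $1-(1-1/n)^{\rho_{p,j}}\ge\rho_{p,j}/(2n)$. Therefore

$$\mathbb E\ln|Q/\langle v\rangle|\le\Big(1-\frac1{2n}\Big)\ln|Q|.$$

Draw $2nT$ such sums independently, and let $F'$ consist of these sums and $J$. Then $\mathbb E\ln[\Lambda:\langle F'\rangle]\le e^{-T}\ln H_1$. The expected total number of terms is at most $2nT^3$. By Markov's inequality, some outcome is within a factor of three of both bounds. Computing its sums takes $O(nT^3)$ additions. The frame $F'$ has at most $3nT$ members, and its height is at least $[\langle F'\rangle:\langle J\rangle]\ge H_1^{1-1/T}$. ∎

**Lemma 11.** *There is a program with $O(b)$ operations whose solution space is one-dimensional. It has a variable $f$ and a solution such that:*

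*(a) $0<|f|\le\exp(-\Omega(b\ln b))$;*

*(b) $|x_l|\le1/(4k)$ for every link $l$;*

*(c) every operand of an addition has absolute value at most $1$, and the last addition is $1+1$.*

*Proof.* Put $n_0=2^{12}$. Apply Lemma 10 for $n=b,b/2,\dots,2n_0$, with

$$T(n)=\big\lceil100\min\{n,b/n\}^{1/4}\big\rceil.$$

Its hypotheses hold, since $n\ge4T(n)$, the initial frame has $3b/2$ members, and $3nT(n)\le(n/2)T(n/2)^2$. Summing geometric series gives $\sum nT(n)^3=O(b)$ and $\sum3/T(n)<1/2$. By Lemma 9, after $O(b)$ operations we have $\dim X=n_0$ and a frame with $\ln H=\Omega(b\ln b)$.

Regard $X$ as a subspace of $\mathbb R^N$, where $N=O(b)$ is the number of variables. Let $\Pi$ be the orthogonal projection onto $X$. As functionals, the variables are the projections of the unit vectors, so they have norm at most $1$. Hence $\langle J\rangle$ has covolume at most $1$, and the lattice $\Pi\mathbb Z^N\supseteq\Lambda$ has covolume at most $1/H$. Minkowski's theorem gives $\mathbf c\in\mathbb Z^N$ with

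$$0<\|\Pi\mathbf c\|\le\sqrt{n_0}\,H^{-1/n_0}. \tag{7}$$

The vector $\mathbf c-\Pi\mathbf c$ is a real combination of the $O(b)$ equations of the program. These are integer vectors with entries of absolute value at most $2$. Subtract from $\mathbf c$ the same combination with each coefficient rounded down. This preserves $\Pi\mathbf c$ and makes every entry of $\mathbf c$ of size $O(b)$.

Call the variables $f_1,\dots,f_N$, and put $f=\sum_ic_if_i$. The running sums $s_j=\sum_{|c_i|\ge j}\operatorname{sgn}(c_i)f_i$, taken in decreasing order of $j$, need $O(b)$ additions in total. So does $f=\sum_{j\ge1}s_j$.

The functional $f$ is nonzero on $X$. Choose $n_0-1$ variables that complete it to a basis of the dual, and set them to zero. The solution space becomes a line on which $f$ does not vanish identically. On this line,

$$|f|\le\|\Pi\mathbf c\|\sqrt N\max_i|f_i|. \tag{8}$$

Finally, take a variable of largest absolute value on this line and double it $\log_2(4k)+1$ times. Scale the solution so that the operand of the last doubling is $1$. Every variable that precedes the doublings then has absolute value at most $1/(4k)$. This gives (b) and (c), and (7) and (8) give (a). ∎

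### C. Realizing the Program as a Network

**Lemma 12.** *For $b$ as in Lemma 9, there is an $(m,\gamma)$-block under shortest-path routing with $m=O(b)$ and $\gamma=\exp(-\Omega(b\ln b))$.*

*Proof.* *1) Turning equations into shortest paths.* Start with the graph of Lemma 9. For each addition in Lemma 11, create a separate two-link path with unit weights. Call all these links *light*. Each variable has a *carrier*: its link, its line, or its two-link path. The sum along the carrier will represent the variable.

Assign the two links of each new carrier to its two operands. Suppose that link $l$ is assigned to an operand with carrier $p$. Join an end of $p$ to an end of $l$ by a *wire*, a new path of $\ell\in\{5,6\}$ links $w_1,\dots,w_\ell$. All wire links have the same weight, which exceeds the total weight of the light links. Declare the following to be *test paths*:

$$p+w_1,\qquad w_i+w_{i+1}\quad(1\le i<\ell),\qquad w_\ell+l.$$

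A vector $\zeta$ sums to zero on these paths exactly when $\zeta_{w_i}=(-1)^i\zeta(p)$ for all $i$ and $\zeta_l=(-1)^{\ell+1}\zeta(p)$. Choose $\ell$ to give the operand its sign in the addition. Also declare the carriers of all constrained variables, and the carrier of $f$, to be test paths.

Call the resulting graph $G_0$. It has $O(b)$ links and $O(b)$ test paths. Every carrier is a unique shortest path, because using a wire costs too much. The other test paths contain at most two wire links and have an end inside a wire. A competing path either replaces a carrier by a longer path, or goes around through at least three links of that wire. Hence all test paths are unique shortest paths.

The vectors that sum to zero on all test paths except the carrier of $f$ correspond bijectively to the solutions of the program. Since $f$ is nonzero on the solution line, the test paths determine all links of $G_0$. Let $\zeta$ correspond to the solution in Lemma 11. It has an entry equal to $1$, and it satisfies (2) on every test path with $\gamma=|f|$.

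*2) Allowing all monitor pairs.* We must now place monitors so that their routes reveal no other sums on $G_0$. Scale the weights of $G_0$ so that their total is less than $0.1$. List the test paths as $p_{ij}$ for $1\le i,j\le s$, repeating some if necessary, with $s\ge2$ and $s^2=O(b)$.

For each $(i,j)$, create six *terminals* $(i,j,\tau)$, of types $\tau=1,\dots,6$. Attach types $1,2,3$ to one end of $p_{ij}$ and types $4,5,6$ to the other end, by *access links* of weight $1.7$. Call two distinct types *paired* if both lie in $\{1,2,3\}$, both lie in $\{4,5,6\}$, or they are $1$ and $4$. Two terminals are *partners* if they have the same $(i,j)$ and paired types.

Create hubs $R_{i,\tau}$ and $R'_{j,\tau}$, and add the following *bypass links* of weight $1$:

- Join each terminal $(i,j,\tau)$ to $R_{i,\tau}$ and $R'_{j,\tau}$.
- Join any two distinct $R$-hubs, unless they have the same $i$ and paired types.
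- Join any two distinct $R'$-hubs, unless they have the same $j$ and paired types.

The monitors are the terminals and the hubs. We have added $O(s^2)=O(b)$ links.

Using bypass links alone, any two monitors are within distance $4$. Partners are at distance exactly $4$. Two terminals that are not partners are within distance $3$, because their $R$-hubs or their $R'$-hubs are equal or adjacent.

A route between monitors consists of bypass links and *crossings*. A crossing goes from one terminal through $G_0$ to another terminal, and has weight in $[3.4,3.5)$. It follows that a shortest route contains at most one crossing, and that this crossing joins partners. Its part in $G_0$ is therefore empty or a test path. Conversely, the shortest route between partners is their crossing, and each bypass link is the shortest route between its ends. A sufficiently small perturbation of the weights breaks all remaining ties and preserves these properties.

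The bypass links are measured directly. The three routes among the terminals at one end of $p_{ij}$ determine their access links. The routes between types $1$ and $4$ then give all test path sums. The network is thus identifiable. Extending $\zeta$ by zero gives (2) on every route between monitors. ∎

*Proof of the lower bound in Theorem 1(b).* Choose the largest $k$ for which the block of Lemma 12 has $m+2\le1/\delta$. Consecutive values of $b$ differ by a factor of $64$, so $b=\Theta(1/\delta)$. Lemma 7 gives

$$\ln C_{\rm sp}(\delta)\ge\Omega(b\ln b)-4\ln(1/\delta)=\Omega\big(\delta^{-1}\ln(1/\delta)\big).\qquad∎$$

*Proof of Corollary 2.* For (a), take $\delta=1/(d+2)$, so that no monitor can be added. Theorem 6 gives the upper bounds. The two constructions with $K=1$ give the lower bounds.

For (b), take $\delta=\eta\ln\ln d/\ln d$. For a sufficiently large constant $\eta$, Theorem 6 gives cost at most $d^{\,a}$. For a sufficiently small constant $\eta$, the lower bounds exceed $d^{\,a}$. They apply to a chain of $\lfloor d/(m+1)\rfloor$ blocks, which has $(1-o(1))d$ links. ∎

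*Remark:* We have not determined the leading constant for shortest-path routing. The networks in both lower bounds are worst-case constructions and have nodes of large degree.

## VI. Implication on Probe Allocation

Corollary 2 shows that allocation alone cannot make every link accurate at moderate cost. An average guarantee is still possible when the link metrics are random and uncorrelated. It is attained by uniform probing of a basis, the allocation that is D-optimal on that basis [1]. For loss, we count the trials of Lemma 3.

**Proposition 13.** *Suppose that $z$ is random and admissible, with known mean and uncorrelated entries of variance at most $\sigma^2$. Run $n$ trials on each path of any basis with paths of at most $h$ links, and put $\tau=n\sigma^2/2$. Without added monitors, a linear estimator achieves*

$$\frac1d\,\mathbb E\|\hat z-z\|^2\le\sigma^2\Big(\frac{\ln(1+h)}{\ln(1+\sqrt\tau)}+\frac1{\sqrt\tau}\Big).$$

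*Proof.* Let $A_0$ be the matrix of the basis, and let $W=A_0^TA_0$ have eigenvalues $\lambda_i$. Let $\hat w$ be the vector of trial averages, and put $\mu=\mathbb Ez$. Take

$$\hat z=\mu+(W+I/\tau)^{-1}A_0^T(\hat w-A_0\mu).$$

Given $z$, the error in $\hat w$ has mean zero and covariance at most $(2/n)I$. Hence

$$\mathbb E\|\hat z-z\|^2\le\sum_i\frac{\sigma^2+2\tau^2\lambda_i/n}{(1+\tau\lambda_i)^2}=\sigma^2\sum_i\frac1{1+\tau\lambda_i}.$$

Since $\det W\ge1$ and $\operatorname{Tr}W\le hd$,

$$\sum_i\ln(1+1/\lambda_i)=\ln\frac{\det(I+W)}{\det W}\le d\ln(1+h).$$

At most $d\ln(1+h)/\ln(1+\sqrt\tau)$ eigenvalues are therefore below $1/\sqrt\tau$. Each of these contributes at most $\sigma^2$ to the error. Each of the others contributes at most $\sigma^2/\sqrt\tau$. ∎

*Remark:* The A-optimal allocation can neglect almost the whole network. For jitter with $|P|=|L|$, the trace of the inverse Fisher information under allocation $\phi$ is $\sum_y2z(p_y)^2\|A^{-1}\mathbf e_y\|^2/\phi_y$, where $\mathbf e_y$ is the $y$-th unit vector. The A-optimal $\phi_y$ is thus proportional to $z(p_y)\|A^{-1}\mathbf e_y\|$.

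Take the block of Lemma 8 with $t=\sigma=1$ and all link metrics equal to $1/m$. Append a path of $m^2$ links whose nodes are all monitors, so that each appended link is probed directly. The one path with $\zeta(p)\ne0$ has weight at least $1/(m\gamma)$ in the A-optimal rule. Each appended link has weight at most $1$, and so receives a fraction at most $m\gamma=m^{-\Omega(m)}$ of the probes. With a polynomial budget these links are unlikely to be probed at all. Uniform probing estimates each of them with variance at most $2/n$.
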